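# How Many Bids Does Training on Spot Instances Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**—A distributed SGD job on spot instances can place different bids on different workers. Existing analysis optimizes one or two bids for a fixed training algorithm. We ask how many distinct bids are needed to compete with every algorithm and every way of buying workers. For smooth, strongly convex objectives, target error $\epsilon$ and i.i.d. prices, the answer is $\Theta(\log\log(1/\epsilon))$. That many persistent bids, submitted once and never changed, match a clairvoyant strategy up to constant factors in cost and time. Fewer do not, even if the workers and the bids are chosen adaptively. We determine the trade-off between the number of bids, cost and time up to universal constants. In the worst market, any fixed number $r$ of bids slows training by a factor $\Theta(\log^{1/r}(1/\epsilon))$. Under uniform prices the factor is an $r$-fold iterated logarithm. These results follow from one characterization, valid for every continuous bounded price distribution: the clairvoyant completion time is an explicit integral, and the completion time with $r$ bids is its best $r$-term upper Riemann sum.

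## I. Introduction

Training by stochastic gradient descent (SGD) requires many gradient evaluations, and spot instances supply them cheaply. The user attaches a bid to each worker, and the worker runs only while the spot price is at most that bid. Low bids save money but leave the job waiting.

Zhang, Wang, Joshi and Joe-Wong [1] formulated the resulting trade-off between error, cost and time. They derived the best single bid and the best pair of bids for synchronous SGD, and they suggested more bids and time-varying bids as extensions. This leaves open whether a third bid is worth anything, and where the gains stop. We *determine the value of each additional bid*, measured against all training algorithms.

The answer comes from a mismatch between time and money. Each constant-factor reduction of the error takes about the same number of sequential steps, but the number of gradients it needs grows geometrically. Early stages can therefore afford high prices, while late stages must wait for low ones. Our contributions are as follows.

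1. *Quantifying the runtime at a given budget (Section III).* We prove a lower bound on the completion time of every randomized strategy with $r$ distinct bids, and another for strategies that know all future prices.

2. *Deriving optimal static bids (Section IV).* We match both bounds up to constants with persistent bids that are never revised. Thus distinct bids can replace both adaptivity and foresight.

3. *Deriving the optimal number of bids (Section V).* We find the worst-case slowdown for every $r$, and show that $\Theta(\log\log(1/\epsilon))$ bids are necessary and sufficient to keep it bounded. We also solve the case of uniform prices, and show that one bid suffices without strong convexity.

## II. Related Work

**Bidding for spot instances** was studied by Zheng et al. [2] for jobs of known length. The closest work to ours is [1], whose price model we adopt. It optimizes an error bound for constant-step SGD and gives no lower bound over other algorithms. More recent scheduling work [3], [4] chooses between spot and on-demand instances for a fixed amount of computation. Mohri et al. [5] study SGD with costs attached to data points, whereas our costs vary over time. Perez-Salazar et al. [6] ask the analogous question about the number of thresholds in the i.i.d. prophet inequality. There a single threshold already gives a constant factor. Here no fixed number does.

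**The complexity of parallel stochastic optimization** is known for intermittent communication, up to a logarithmic factor [7], and for heterogeneous worker speeds [8], [9]. For arbitrarily varying speeds, Tyurin [9] proves tight bounds for nonconvex objectives and zero-respecting algorithms. In these works the supply of workers is given and has no price. We need a strongly convex bound that lets the algorithm buy its workers adaptively. It must also lose no logarithmic factor, since that would hide the entire effect we study.

Our hard instance adapts the probabilistic chains and smooth gating of Arjevani et al. [10] and the flat regions of Woodworth and Srebro [11]. We add links of geometrically decreasing strength, so that one instance is hard at every error scale. Our training algorithm uses known components: Nesterov's method [12], geometrically growing batches [13], and waiting until a batch is full [8].

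## III. Cost and Runtime Analysis of Training on Spot Instances

### A. Training and Bidding Model

Time is slotted. In each slot, every active worker computes one stochastic gradient at a point chosen for it by the server. We ignore stragglers and communication delays.

**Assumption 1 (Objective).** The function $G:\mathbb R^d\to\mathbb R$ is $L$-smooth and $c$-strongly convex, and $G(0)-G^*\le\Delta$. The dimension $d$ is arbitrary.

**Assumption 2 (Gradients).** We have $G(\mathbf w)=\mathbb E_s f(\mathbf w;s)$. An active worker draws a fresh sample $s$ and returns $\nabla f(\mathbf w;s)$. This vector has mean $\nabla G(\mathbf w)$ and total variance at most $M$, where $M>0$.

**Assumption 3 (Prices).** The spot prices $p_t$ are i.i.d., positive, bounded and independent of the samples, with a continuous CDF $F$. A worker with bid $b$ is active in slot $t$ if $p_t\le b$, and then costs $p_t$.

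Write $\kappa=L/c$ and $H=\ln(\Delta/\epsilon)$. We assume throughout that $\kappa\ge196$ and $H\ge11$.

A strategy knows $F$, $d$ and the parameters above. It may randomize and may process gradients in any way. It stops after $\tau$ slots, having paid $C$, and outputs $\hat{\mathbf w}$. It is *valid* if $\mathbb E[G(\hat{\mathbf w})-G^*]\le\epsilon$ on every instance. Its *cost* and *time* are the suprema over instances of $\mathbb E[C]$ and $\mathbb E[\tau]$. We compare three classes of strategies.

- A **clairvoyant strategy** sees the whole price sequence in advance and buys any number of workers in each slot.
- An **$r$-bid strategy** chooses its workers and their bids before each slot, knowing only the past. On every run its bids take at most $r$ distinct values. These values may be chosen adaptively.
- A **ladder** fixes its workers and their bids at the start and keeps them until the job ends. The one-bid and two-bid schemes of [1] are ladders.

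Let $\theta_*(B)$ and $\theta_r(B)$ be the infimum times of valid clairvoyant and valid $r$-bid strategies with cost at most $B$.

### B. Runtime Limits at a Given Budget

Call $x\ge0$ the *level* at which the error equals $\epsilon e^x$. Define
$$W(x)=\max\Big\{\frac{M}{c\epsilon}e^{-x},\ \sqrt\kappa H\Big\},\qquad T_B(x)=\frac1{F\big(B/W(x)\big)}.$$
Informally, $B/W(x)$ is the highest price that is affordable at level $x$, and $T_B(x)$ is the mean wait for such a price. The function $T_B$ is non-increasing in both $x$ and $B$, and may be infinite. Set
$$\Sigma_*(B)=\sqrt\kappa\int_0^HT_B(x)\,dx,\qquad \Sigma_r(B)=\sqrt\kappa\min_{0=x_0\le\dots\le x_r=H}\ \sum_{l=1}^r(x_l-x_{l-1})\,T_B(x_{l-1}).$$

Below, $c_0$ is one sufficiently large universal constant. All constants hidden in $O$, $\Omega$ and $\Theta$ are universal unless stated otherwise.

**Theorem 1 (Runtime Lower Bounds).** For every $F$, $B$ and $r$,
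$$\theta_*(B)\ge\Sigma_*(c_0B)/c_0\qquad\text{and}\qquad\theta_r(B)\ge\Sigma_r(c_0B)/c_0 .$$

All proofs are in the Appendix. The main step reduces an arbitrary algorithm to a process that opens the links of a chain, one at a time. Let $m=\lfloor\sqrt\kappa/14\rfloor$, let $N$ be the largest integer with $2^{N+1}\le H-9$, and put
$$n=m2^{N+1},\qquad q_i=\min\{1,\ 2^{20}cm\epsilon\, e^{(n-i)/m}/M\}\quad(1\le i\le n).$$
Take samples $s$ uniform on $[0,1]$, and start a counter at $0$. If the counter is $i-1<n$ at the start of a slot and some active worker draws $s\le q_i$, that worker *opens link $i$* and the counter becomes $i$.

**Lemma 1 (Training Opens the Chain).** For every valid clairvoyant strategy with finite cost and time, there is a distribution over instances satisfying Assumptions 1–2 under which the counter reaches $n-m$ with probability at least $0.95$.

**Remark 1 (Why Each Bid Contributes One Term).** A worker whose bid is too high for level $x$ cannot open many links at that level within the budget. Progress there must come from a lower bid in the strategy's list, and so it proceeds at the pace of that bid.

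## IV. Optimizing Spot Instance Bids

### A. Training with Growing Batches

Let $\eta=1/\sqrt\kappa$ and start from $\mathbf y=\mathbf v=0$. Each iteration performs
$$\mathbf w=\frac{\mathbf y+\eta\mathbf v}{1+\eta},\qquad \mathbf y^+=\mathbf w-\frac{\mathbf g}{L},\qquad \mathbf v^+=(1-\eta)\mathbf v+\eta\mathbf w-\frac\eta c\,\mathbf g,$$
where $\mathbf g$ is a mini-batch gradient at $\mathbf w$. Put $\nu=\lceil2\sqrt\kappa\rceil$, $\bar N=\lceil\log_2H\rceil-1$ and $S=6M/(c\epsilon\sqrt\kappa)$. We run phases $k=2^{\bar N+1}-1,\dots,1,0$ in this order. Phase $k$ has $\nu$ iterations with batch size $\lceil Se^{-k}\rceil$.

The server holds $\mathbf w$ fixed until the batch is full, and discards any surplus. Prices therefore affect the timing of the iterates but not their distribution. The following bound is standard, and we prove it for completeness.

**Lemma 2 (Error Bound).** The final iterate satisfies $\mathbb E[G(\mathbf y)-G^*]\le\epsilon$.

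### B. Optimal Ladders

A ladder has an apparent weakness. Its high bids serve the early phases, but those workers keep running, and keep being paid, until the end. We offset this by assigning each phase a price affordable at about half its level. This costs a constant factor in time and saves exponentially in money.

**Theorem 2 (Optimal Ladders).** For every $F$, $B$ and $r$ with $\Sigma_r(B)<\infty$, there is a valid ladder with at most $r$ bids, cost at most $c_0B$ and time at most $c_0\Sigma_r(B)$. If $\Sigma_*(B)<\infty$, there is a valid ladder with at most $\lceil\log_2H\rceil$ bids, cost at most $c_0B$ and time at most $c_0\Sigma_*(B)$.

Applying Theorem 2 with budget $c_0B$ and comparing with Theorem 1 gives the following.

**Corollary 1 (Re-bidding and Foresight Are Unnecessary).** Up to a factor $c_0^2$ in cost and in time, every valid $r$-bid strategy is matched by a ladder with at most $r$ bids. Up to the same factor, every valid clairvoyant strategy is matched by a ladder with at most $\lceil\log_2\ln(\Delta/\epsilon)\rceil$ bids.

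## V. Optimal Number of Bids

We now measure the loss from using fewer bids. Fix the job, allow the $r$-bid strategy $a$ times the clairvoyant's budget, and define the worst-case slowdown
$$\Lambda_r(a)=\sup\big\{\theta_r(aB)/\theta_*(B)\ :\ F,\ B\text{ with }\theta_*(B)<\infty\big\}.$$

**Theorem 3 (Trade-off Between Bids, Cost and Time).** Let $a\ge c_0^4$, $K=\ln(\Delta/\epsilon)/\ln a$ and $1\le r\le\ln K$. If $M\ge\Delta\sqrt{Lc}$, then
$$\Lambda_r(a)=\Theta\left(\frac{K^{1/r}}{\min\{r,\ (\ln K)/r\}}\right).$$
The upper bound holds for every $M$ and is attained by a ladder.

The condition on $M$ says that the noise of one sample is not small compared with the initial gradient, whose squared norm is at most $2L\Delta$.

For fixed $a$, one bid loses a factor $\Theta(\log(\Delta/\epsilon))$ and two bids lose $\Theta(\sqrt{\log(\Delta/\epsilon)})$. Every further bid gives another unbounded improvement as $\epsilon\to0$. No change of training algorithm and no resizing of the fleet avoids these losses.

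**Corollary 2 (Number of Bids).** Fix $a\ge c_0^4$ and $\lambda\ge c_0^2$. When $M\ge\Delta\sqrt{Lc}$, the least $r$ with $\Lambda_r(a)\le\lambda$ is $\Theta(\log\log(\Delta/\epsilon))$ as $\Delta/\epsilon\to\infty$, with constants depending on $a$ and $\lambda$.

If prices lie in $[\underline p,\bar p]$ and $\rho=\bar p/\underline p\ge e$, then $\lceil\log_2\ln\rho\rceil+2$ bids match the clairvoyant up to constant factors on every job. The order $\log\log\rho$ cannot be improved.

**Uniform Prices.** Theorems 1 and 2 also give sharp answers for individual markets. Write $\ln^{(r)}$ for the $r$-fold iterated logarithm.

**Theorem 4 (Each Bid Takes Another Logarithm).** Let prices be uniform on $[0,1]$, and suppose $\ln^{(r)}(\Delta/\epsilon)\ge1$. Then, for every $B$,
$$\theta_r(B)=\Theta\left(\frac{\sqrt\kappa\,M}{c\epsilon B}\,\ln^{(r)}\frac\Delta\epsilon+\frac{\kappa H^2}{B}+\sqrt\kappa H\right).$$
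The same formula without the factor $\ln^{(r)}(\Delta/\epsilon)$ gives $\theta_*(B)$.

When the term $\sqrt\kappa M/(c\epsilon B)$ dominates the other two, this market therefore needs $\Theta(\log^*(\Delta/\epsilon))$ bids.

**Convex Objectives.** The need for several bids comes from linear convergence through many error scales. It disappears for the larger class of convex objectives.

**Corollary 3 (One Bid Without Strong Convexity).** Replace Assumption 1 by the condition that $G$ is convex and $L$-smooth with a minimizer of norm at most $D$. If $LD^2/\epsilon\ge392e^{11}$, then a ladder with one bid matches every valid clairvoyant strategy up to constant factors in cost and time.

## VI. Discussion and Conclusion

Up to constants, the number of distinct bids is the only feature of a bidding scheme that limits its performance. A ladder is as good as any adaptive strategy with the same number of bids, and a doubly logarithmic number of bids is as good as knowing the future.

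These results describe orders of growth. We have not optimized the constants (the proofs allow $c_0=10^{10}$), and we make no empirical claim about the savings from a third bid at present cloud prices. Two features of the model also matter. First, prices are independent across slots and their distribution is known. Second, as in [1], only the average loss is assumed smooth and convex, and the individual losses in our hard instance lack these properties. Correlated prices, and smooth individual losses that permit variance reduction, are natural next cases.

## Appendix

### Proof of Lemma 1

*The objective.* For $0\le i\le n$ let $\mu_i=\mu_ne^{(n-i)/(2m)}$, where $\mu_n^2=800\epsilon/(cm)$. For $i\ge1$ put
$$\beta_i=\mu_{i-1}-\mu_i\ge\frac{\mu_i}{2m},\qquad \gamma_i=2c\sum_{j=i}^n\mu_j\le6cm\mu_i .$$
Fix a smooth convex $\psi$ with $\psi=0$ on $(-\infty,1/3]$, $\psi'=1$ on $[2/3,\infty)$ and $\psi''\le4$. Let $\psi_i(y)=\gamma_i\beta_i\psi(y/\beta_i)$. Then $0\le\psi_i'\le\gamma_i$ and $0\le\psi_i''\le48cm^2$.

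Choose an injection $\iota:\{1,\dots,n\}\to\{1,\dots,d\}$ uniformly at random. Write $z_i=w_{\iota(i)}$ and $z_0=\mu_0$, and define
$$\Psi=\sum_{i=1}^n\psi_i(z_{i-1}-z_i),\qquad G(\mathbf w)=c\|\mathbf w\|^2+\chi(\mathbf w)\Psi .$$
Here $\chi(\mathbf w)=\chi_0(\|\mathbf w\|^2/R^2)$, where $\chi_0$ is a fixed smooth function with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[4,\infty)$.

We have $0\preceq\nabla^2\Psi\preceq192cm^2I$. The function $\Psi$ is Lipschitz uniformly in $d$, so $\|\nabla^2(\chi\Psi)-\chi\nabla^2\Psi\|\to0$ uniformly as $R\to\infty$. For a large $R$ independent of $d$, it follows that
$$cI\preceq\nabla^2G\preceq195cm^2I\preceq LI.$$

Take also $R>\|(\mu_1,\dots,\mu_n)\|$. Consider the point with $z_i=\mu_i$ and all other coordinates zero. There $\partial G/\partial z_i=2c\mu_i-\gamma_i+\gamma_{i+1}=0$, with $\gamma_{n+1}=0$. This point is therefore the minimizer $\mathbf w^*$. Since $G\ge0$,
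$$G(0)-G^*\le\gamma_1\mu_0\le4800\,\epsilon e^{n/m}\le\Delta .$$

*The samples.* Let $\delta=\beta_n/12$, so that $\delta\le\mu_n/2$, and let $Z_i=\mathbf 1[s\le q_i]$. Define
$$\omega_i=\Big(1-\delta^{-2}\sum_{j\ge i}(|z_j|-\delta)_+^2\Big)_+^2,\qquad E_i=\psi_i(z_{i-1}-z_i)-\psi_i(z_{i-1}),$$
$$f(\mathbf w;s)=G(\mathbf w)+\chi(\mathbf w)\sum_{i=1}^n\Big(\frac{Z_i}{q_i}-1\Big)\omega_iE_i .$$
Each $\omega_i$ is continuously differentiable with $\|\nabla\omega_i\|\le2/\delta$. The gradient of $f$ is unbiased because $\mathbb EZ_i=q_i$.

The product $\omega_iE_i$ and its gradient vanish unless $|z_j|<2\delta$ for all $j\ge i$. They also vanish if in addition $|z_{i-1}|<2\delta$, because $\psi_i=0$ on $(-\infty,4\delta]$. So at most one index $i$ contributes at any point.

For that index, $|E_i|\le2\delta\gamma_i$ and $\|\nabla E_i\|\le\sqrt2\gamma_i$. Hence $\|\nabla(\chi\omega_iE_i)\|\le6\gamma_i$ for large $R$. Since $36\gamma_i^2\le2^{20}cm\epsilon e^{(n-i)/m}$, the variance is at most $36\gamma_i^2(1/q_i-1)\le M$. Assumptions 1–2 hold.

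*Hiding the next link.* Suppose $k<n$ and $|z_j|<\delta$ for all $j>k$. Near such a point, all terms with $i\ge k+2$ vanish, $\omega_{k+1}=1$, and no $\omega_i$ depends on $z_{k+1},\dots,z_n$. Thus, locally,
$$f(\mathbf w;s)=c\|\mathbf w\|^2+\chi(\mathbf w)\Big[\Phi_k(z_1,\dots,z_k;s)+\frac{Z_{k+1}}{q_{k+1}}E_{k+1}\Big].\tag{1}$$
Here $\Phi_k$ is $\psi_{k+1}(z_k)$ plus the terms with $i\le k$, evaluated at $z_{k+1}=\dots=z_n=0$. Identity (1) also holds when $\|\mathbf w\|>2R$.

Let the strategy have cost $B$ and time $\theta$. Choose $p_0>0$ such that the first $\lceil100\theta\rceil$ prices all exceed $p_0$ with probability at least $0.99$. By Markov's inequality, with probability at least $0.97$ the strategy stops after at most $Q=\lceil100B/p_0\rceil$ gradients. The number $Q$ does not depend on $d$.

Couple the real run with an *ideal run* that uses the same prices, samples and internal randomness. In the ideal run, a slot that starts with counter $k<n$ is answered with gradients of the right-hand side of (1). We follow both runs only until the counter reaches $n-m$. Call a query or output *lucky* if it has norm at most $2R$ and $|z_j|\ge\delta$ for some $j$ above the current counter. The two runs agree until the first lucky query.

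Fix $j$. In the ideal run, the points produced while the counter is below $j$ depend on $\iota$ only through $\iota(1),\dots,\iota(j-1)$. Given these values, $\iota(j)$ is uniform on at least $d-n$ positions. A point of norm at most $2R$ has at most $4R^2/\delta^2$ coordinates of magnitude at least $\delta$. So the probability that one of the first $Q$ queries is lucky, or that an output made after at most $Q$ queries is lucky, is at most
$$\frac{4n(Q+1)R^2}{\delta^2(d-n)}.$$
This is below $0.01$ for large $d$.

Suppose the run ends with counter below $n-m$ and an output that is not lucky. Then either $\|\hat{\mathbf w}\|>2R$, or the last $m$ values $z_j$ of the output have magnitude below $\mu_n/2$. In both cases
$$G(\hat{\mathbf w})-G^*\ge\frac c2\|\hat{\mathbf w}-\mathbf w^*\|^2\ge\frac{cm\mu_n^2}8=100\epsilon .$$
By validity this has probability at most $0.01$. The three failure probabilities sum to $0.05$. ∎

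### Proof of Theorem 1

Take a valid strategy with cost at most $B$ and finite time, and run it on the random instance of Lemma 1. Note that $m\ge\sqrt\kappa/28$ and $H\le13\cdot2^N$.

For $0\le l\le N$, let *block* $l$ consist of the $m2^l$ links with $2^l\le(n-i)/m<2^{l+1}$. These blocks partition links $1,\dots,n-m$ and are opened in the order $N,\dots,0$. Put
$$c_1=2^{30},\qquad P_l=c_1B\,\frac{c\epsilon}M\,e^{2^{l+1}},\qquad u_l=F(P_l),\qquad h_l=\lceil m2^l/2\rceil\ge\max\{1,l\}.$$

We use one tail bound repeatedly. Suppose slots are independently marked, each with probability at most $u$. A union bound over sets of $h$ slots gives, from any stopping time onward,
$$\mathbb P\big[h\text{ marks occur within }h/(100u)\text{ slots}\big]\le(e/100)^h.\tag{2}$$

*Step 1: expensive workers open few links.* For a clairvoyant strategy, call a worker *expensive for block $l$* if the current price exceeds $P_l$. For an $r$-bid strategy, call it expensive if its bid $b$ satisfies $F(b)>2u_l$. In the latter case its expected payment in a slot, given the past, is at least $P_l(F(b)-u_l)\ge P_lF(b)/2$, and it is active with probability $F(b)$.

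In both cases, workers expensive for block $l$ draw at most $2B/P_l$ samples in expectation. They therefore open at most
$$\frac{2B}{P_l}\max_{i\in\text{block }l}q_i\le\frac{2^{21}m}{c_1}$$
links of block $l$ in expectation. By Markov's inequality, they open half of that block with probability at most $2^{-8-l}$.

Combining this with Lemma 1, the following event $\mathcal A$ has probability at least $0.94$: in every block $l$, at least $h_l$ links are opened, in distinct slots, by workers that are not expensive for that block. In particular $u_0>0$.

Define $T'(x)=1/F(e^2c_1B\,e^xc\epsilon/M)$. Then $T'(0)=1/u_0$ and $T'(2^{l+1})\le1/u_l$. Let $I_l=[2^{l+1},2^{l+2})$, except that $I_0$ starts at $0$ and $I_N$ ends at $H$. These intervals partition $[0,H)$, and $|I_l|\le13\cdot2^l$.

*Step 2: clairvoyant strategies.* Put $\tau_{N+1}=0$. Let $\tau_l$ be the slot of the $h_l$-th price at most $P_l$ after slot $\tau_{l+1}$. On $\mathcal A$, induction shows that block $l$ ends no earlier than $\tau_l$.

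The $\tau_l$ are stopping times of the price sequence. By (2), with probability at least $0.9$ we have $\tau_l-\tau_{l+1}\ge h_l/(100u_l)$ for all $l$. Since $T'\le1/u_l$ on $I_l$,
$$\mathbb E[\tau]=\Omega\Big(m\sum_l2^l/u_l\Big)=\Omega\Big(\sqrt\kappa\int_0^HT'\Big).$$

*Step 3: $r$-bid strategies.* The *type* of a bid $b$ is the least $j\le N$ with $F(b)\le2u_j$, if there is one. Let $j(l)$ be the largest type at most $l$ that is used during the run. On $\mathcal A$, type $0$ is used, and block $l$ contains at least $h_l$ slots with $F(p_t)\le2u_{j(l)}$.

The start of each block is a stopping time, and $F(p_t)$ is uniform and independent of the past. Apply (2) to every pair $j\le l$. The total failure probability is at most $\sum_l(l+1)(e/100)^{\max\{1,l\}}<0.1$. So, with probability at least $0.84$,
$$\tau\ge\frac m{400}\sum_l\frac{2^l}{u_{j(l)}},$$
however the bid values were selected.

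Now partition $[0,H]$ using the left endpoints $0$ and $2^{j+1}$, for each used type $j\ge1$. This partition has at most $r$ pieces. The corresponding step function of $T'$ is at most $1/u_{j(l)}$ on $I_l$, so its Riemann sum is at most $13\sum_l2^l/u_{j(l)}$. Hence $\mathbb E[\tau]$ is $\Omega(\sqrt\kappa)$ times the least $r$-term left Riemann sum of $T'$.

*Step 4: one worker per link.* Let $\hat P=c_1B/(\sqrt\kappa H)$. The expected number of slots with an active worker and a price above $\hat P$ is at most $B/\hat P\le364\,m2^N/c_1$. At least $m2^N$ links must be opened. So, with probability at least $0.94$, the run contains $h_N$ slots with price at most $\hat P$. By (2),
$$\mathbb E[\tau]=\Omega\big(\sqrt\kappa H/F(\hat P)\big)$$
for both classes of strategies.

Finally, $T_{e^2c_1B}\le T'+1/F(\hat P)$. Adding Step 4 to Step 2 or Step 3 proves the theorem. ∎

### Proof of Lemma 2

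Let $V=G(\mathbf y)-G^*+\frac c2\|\mathbf v-\mathbf w^*\|^2$, so that initially $V\le2\Delta$. Condition on the current state. Write $\nabla=\nabla G(\mathbf w)$, and let $\sigma^2$ be the variance of $\mathbf g$. Smoothness gives
$$\mathbb EG(\mathbf y^+)\le G(\mathbf w)-\frac{\|\nabla\|^2}{2L}+\frac{\sigma^2}{2L}.$$
Using $\eta^2/c=1/L$ and $\eta(\mathbf v-\mathbf w)=\mathbf w-\mathbf y$, we also have
$$\begin{aligned}\tfrac c2\mathbb E\|\mathbf v^+-\mathbf w^*\|^2\le{}&(1-\eta)\tfrac c2\|\mathbf v-\mathbf w^*\|^2+\eta\big(\tfrac c2\|\mathbf w-\mathbf w^*\|^2+\langle\nabla,\mathbf w^*-\mathbf w\rangle\big)\\&+(1-\eta)\langle\nabla,\mathbf y-\mathbf w\rangle+\frac{\|\nabla\|^2+\sigma^2}{2L}.\end{aligned}$$
The bracket is at most $G^*-G(\mathbf w)$, and the last inner product is at most $G(\mathbf y)-G(\mathbf w)$. Adding the two displays gives $\mathbb EV^+\le(1-\eta)V+\sigma^2/L$.

There are at least $2\sqrt\kappa H$ iterations. The one followed by $i$ further iterations has batch size at least $Se^{-\eta i/2}$. The final value of $\mathbb EV$ is therefore at most
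$$2\Delta e^{-2H}+\frac M{LS}\sum_{i\ge0}e^{-\eta i/2}\le\frac\epsilon2+\frac{3M\sqrt\kappa}{LS}=\epsilon.\qquad∎$$

### Proof of Theorem 2

Write $T=T_B$. For the first claim, let $\bar T$ be the step function of an optimal partition. For $0\le l\le\bar N$, let $\xi_l$ be the largest left endpoint that is at most $2^{l-1}$. For the second claim, let $\bar T=T$ and $\xi_l=2^{l-1}$. In both cases $\xi_l\le2^{l-1}$ and $T(\xi_l)=\bar T(2^{l-1})$.

Let block $0$ consist of phases $0$ and $1$. For $l\ge1$, let block $l$ consist of phases $2^l,\dots,2^{l+1}-1$. Merge consecutive blocks with equal $\xi_l$ into *groups*. There are at most $r$ groups in the first case and at most $\bar N+1=\lceil\log_2H\rceil$ in the second.

Suppose group $g$ consists of blocks $l_g^-,\dots,l_g^+$, and write $\xi_g$ for their common value. Its number of iterations $J_g$ and its total batch size $Y_g$ satisfy
$$J_g\le\nu2^{l_g^++1},\qquad Y_g\le J_g+2\nu S\exp\big(1-2^{l_g^-}\big).$$
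Since $\bar T$ is non-increasing, $2^{l-2}\bar T(2^{l-1})\le\int_{2^{l-2}}^{2^{l-1}}\bar T$. Therefore
$$\tau_0:=\sum_gJ_gT(\xi_g)\le8\nu\int_0^H\bar T .$$

*The ladder.* Define
$$s_g=2^{-l_g^-}+2^{-(\bar N-l_g^+)/2},\qquad u_g=\min\Big\{\frac1{T(\xi_g)},\ \frac{J_g}{s_g\tau_0}\Big\},\qquad n_g=\Big\lceil\frac{Y_g}{J_g}\Big\rceil ,$$
and note that $\sum_gs_g\le6$. For each $g$, place $n_g$ persistent workers at the least bid $b_g$ with $F(b_g)=u_g$. Then $b_g\le B/W(\xi_g)$. The ladder is valid by Lemma 2.

*Time.* Group $g$ is finished after at most $J_g+Y_g/n_g\le2J_g$ slots with price at most $b_g$. Hence
$$\mathbb E[\tau]\le\sum_g\frac{2J_g}{u_g}\le2\sum_g\big(J_gT(\xi_g)+s_g\tau_0\big)\le14\tau_0 .$$
This is the required bound because $\nu\le3\sqrt\kappa$.

*Cost.* The payments in different slots are i.i.d. with mean at most $\sum_gn_gu_gb_g$. Wald's identity gives
$$\mathbb E[C]\le14\sum_g\frac{n_gJ_gb_g}{s_g}\le28\sum_g\frac{J_gb_g}{s_g}+28\sum_g\frac{\nu S\exp(1-2^{l_g^-})\,b_g}{s_g}.$$
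In the first sum, use $b_g\le B/(\sqrt\kappa H)$ and $2^{\bar N}<H$. Each term is at most $6B\,2^{-(\bar N-l_g^+)/2}$.

In the second sum, write $l=l_g^-$, and use $\nu S\le18M/(c\epsilon)$ and $b_g\le B\,e^{2^{l-1}}c\epsilon/M$. Each term is at most $18eB\,2^le^{-2^{l-1}}$.

Different groups have different values of $l_g^+$ and of $l_g^-$, so both sums are $O(B)$. ∎

### Proof of Theorem 3

*Upper bound.* Fix $F$ and $B$. Put $T=T_{c_0B}$, $I=\int_0^HT$ and $\alpha=\frac12\ln a$. By Theorems 1 and 2,
$$\theta_*(B)\ge\sqrt\kappa I/c_0,\qquad\theta_r(aB)\le c_0\Sigma_r(aB/c_0).$$
Since $a/c_0^2\ge e^\alpha$ and $W(x+\alpha)\ge e^{-\alpha}W(x)$, we have $T_{aB/c_0}(x)\le T(x+\alpha)$.

We use the standard device of a randomly shifted geometric grid. Let $h=(\ln K)/r$ and $\gamma=\min\{r,h\}$. Draw $\zeta$ uniformly from $[\gamma/2,\gamma]$, and set
$$x_l=\min\{H,\ 2\alpha e^{l(h+1)-\zeta}\}\qquad(1\le l\le r).$$
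Then $x_r=H$, because $H=2\alpha K$. The Riemann sum of $T_{aB/c_0}$ on this partition is at most
$$x_1T(\alpha)+e^{h+1}\sum_{l\ge1:\,x_l<H}x_lT(x_l).$$
Since $\alpha T(\alpha)\le I$, the first term is at most $2e^{h+1-\gamma/2}I\le2e^{h+1}I/\gamma$.

Below $H$, we have $|dx_l|=x_l\,d\zeta$, and the ranges of different $x_l$ are disjoint. So the sum over $l$ has expectation at most $2I/\gamma$. Some partition therefore has Riemann sum at most $4eK^{1/r}I/\gamma$.

*Lower bound.* Let $A=2\ln a$ and $\beta=(H/A)^{1/r}=(K/2)^{1/r}$. Since $r\le\ln K$, we have $\beta\ge e/2$, and so $\beta-1\ge K^{1/r}/8$.

Take any non-increasing function $\varphi$ that equals $H/A$ on $(-\infty,A]$ and $1$ on $[H,\infty)$. Define a market by
$$F(e^x)=\int_{x-1}^x\frac{dy}{\varphi(y)}\qquad(x\ge0),$$
with $F$ linear on $[1/2,1]$ and $F(1/2)=0$. This $F$ is continuous, its prices lie in $[1/2,e^{H+1}]$, and $\varphi(x)\le1/F(e^x)\le\varphi(x-1)$ for $x\ge0$.

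Let $B_0=M/(c\epsilon)$. By hypothesis $B_0\ge\sqrt\kappa e^H$, so $W(x)=B_0e^{-x}$ on $[0,H/2]$. Therefore
$$\int_0^HT_{B_0}\le2\int_0^{H/2}\varphi(x-1)\,dx\le4\int_0^H\varphi .$$
Also $T_{ac_0^2B_0}(x)\ge\varphi(x+A)$ for all $x\ge0$, since $ac_0^2\le e^A$. Theorems 1 and 2 now give
$$\Lambda_r(a)\ge\frac{\theta_r(ac_0B_0)}{\theta_*(c_0B_0)}\ge\frac{\min\sum_{l=1}^r(x_l-x_{l-1})\,\varphi(x_{l-1}+A)}{4c_0^2\int_0^H\varphi},\tag{3}$$
where the minimum is over partitions of $[0,H]$. We make two choices of $\varphi$.

First let $\varphi(x)=H/x$ on $[A,H]$. Its integral over $[0,H]$ is at most $2H\ln K$. By the AM–GM inequality, the numerator of (3) is at least
$$H\sum_{l=1}^r\Big(\frac{x_l+A}{x_{l-1}+A}-1\Big)\ge Hr(\beta-1).$$
Hence $\Lambda_r(a)=\Omega(rK^{1/r}/\ln K)$.

Next put $X_j=A\beta^j$, and let $\varphi=H/X_j$ on $(X_{j-1},X_j]$ for $1\le j\le r$. Its integral over $[0,H]$ is at most $(r+1)H$. The step function in the numerator of (3) takes at most $r$ of the $r+1$ values $H/X_j$, and it takes the value $H/X_0$. So it omits $H/X_j$ for some $j\ge1$.

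On $[0,X_j-A]$ this step function is at least $H/X_j$, and hence at least $H/X_{j-1}$. The numerator is therefore at least $(X_j-A)H/X_{j-1}\ge(\beta-1)H$. Hence $\Lambda_r(a)=\Omega(K^{1/r}/r)$.

The larger of the two bounds is the one claimed. ∎

### Proof of Corollary 2

Corollary 1 shows that $\lceil\log_2H\rceil$ bids suffice. Conversely, if $h=(\ln K)/r\ge1$, Theorem 3 gives $\Lambda_r(a)=\Omega(e^h/h)$. A bounded slowdown thus forces $r=\Omega(\ln K)$. The markets used there have $\rho\le2e\Delta/\epsilon$, so order $\log\log\rho$ bids can be necessary.

For sufficiency with bounded prices, suppose $\Sigma_*(B)<\infty$. Then $B/W(x)>\underline p$ for all $x>0$, so $B/W(0)\ge\underline p$. At $x=\ln\rho$, either $W(x)=\sqrt\kappa H$, or $W(x)=W(0)/\rho$ and $B/W(x)\ge\bar p$. In both cases $T_B$ is constant from $\ln\rho$ onward.

Let $k=\lceil\log_2\ln\rho\rceil$, and use the left endpoints $0,1,2,4,\dots,2^k$ that lie below $H$. On $[0,1)$ the step function of $T_{eB}$ is at most $T_B(1)$. On $[1,H]$ it is at most $T_B(x/2)$. Hence $\Sigma_{k+2}(eB)\le3\Sigma_*(B)$, and Theorems 1 and 2 finish the proof. ∎

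### Proof of Theorem 4

Here
$$T_B(x)=\max\Big\{\frac{M}{c\epsilon B}e^{-x},\ \frac{\sqrt\kappa H}B,\ 1\Big\}.$$
Changing $B$ by a constant factor changes $T_B$ by at most that factor. So $\theta_r(B)=\Theta(\Sigma_r(B))$ and $\theta_*(B)=\Theta(\Sigma_*(B))$. The formula for $\theta_*$ follows by integration. For $\theta_r$, it remains to show that
$$\sigma_r:=\min\sum_{l=1}^r(x_l-x_{l-1})e^{-x_{l-1}}=\Theta(y),\qquad\text{where } y=\ln^{(r-1)}H\ge1 .$$

We prove $\sigma_r\le y+2$ by induction, starting from $\sigma_1=H$. Taking $x_1=y$ gives
$$\sigma_r\le y+e^{-y}\sigma_{r-1}\le y+e^{-y}(e^y+2)\le y+2.$$

Conversely, let $s=\max\{\sigma_r,2\}$. Then $s\le3\sigma_r$, because $\sigma_r\ge1-e^{-H}$. An optimal partition has $x_1\le s$ and
$$x_l\le x_{l-1}+se^{x_{l-1}}\le e^{s+x_{l-1}}.$$
Put $y_1=3s$ and $y_l=e^{y_{l-1}}$. Induction gives $x_l\le y_l/3$, since $e^{2y_{l-1}/3}\le y_l/3$. Thus $H\le y_r$, and so $y\le3s\le9\sigma_r$. ∎

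### Proof of Corollary 3

Put $\Delta=e^{11}\epsilon$ and $c=2\Delta/D^2$, so that $H=11$ and $\kappa\ge196$. Every objective satisfying Assumption 1 with these parameters belongs to the convex class. By Theorem 1, a valid strategy with cost $B$ has time $\Omega(\sqrt\kappa/F(b))$, where
$$b=c_0B/W(11),\qquad W(11)=\Theta(MD^2/\epsilon^2+\sqrt\kappa).$$

We use Lan's accelerated stochastic method [14] on the ball of radius $D$. For a convex $L$-smooth objective and unbiased gradients of variance at most $\sigma^2$, its expected error after $J$ iterations is $O(LD^2/J^2+\sigma D/\sqrt J)$.

Take $J=\Theta(\sqrt\kappa)$ iterations and $n=\Theta(1+MD^2/(\epsilon^2J))$ workers, so that $\sigma^2=M/n$ and the error is at most $\epsilon$. Let all workers bid $b$. The time is $J/F(b)$, and the cost is at most $nJb=O(B)$. ∎
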